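# Buying Adaptivity with Time: Subexponential Estimators for Pairwise Comparison Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A strongly stochastically transitive (SST) matrix of comparison probabilities among $n$ items is easier to estimate when many items are tied. The adaptivity index of Shah, Balakrishnan and Wainwright measures how well an estimator exploits such ties. It can be made polylogarithmic in exponential time, whereas the planted clique conjecture holds it at about $\sqrt n$ in polynomial time. We ask what happens between these two budgets. For every $d\le n$, we construct an estimator that runs in time $n^{O(d)}$ and has index $O(\sqrt{n/d}\,\log n+\log^2 n)$. The guarantee comes from an oracle inequality that also covers approximate ties. We then prove that the exponent is optimal at every subexponential budget, assuming the running time that the low-degree method predicts for detecting a centered sparse spike. Under this assumption, the best index attainable in time $\exp(O(n^\gamma))$ has exponent exactly $(1-\gamma)/2$, for every $\gamma\in(0,1)$.

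## 1 Introduction

Suppose that every pair among $n$ items is compared once, and that we wish to estimate the matrix $M^*$ of winning probabilities. Strong stochastic transitivity assumes only that the items can be ordered so that a better item does at least as well against every opponent [Cha15, SBGW17]. Under this assumption, the minimax squared Frobenius error is of order $n$, up to logarithmic factors [SBGW17].

Shah, Balakrishnan and Wainwright [SBW19] showed that if all but $m$ items are tied, this error drops to about $m$. They defined the *adaptivity index* of an estimator as the largest ratio between its risk and that of an oracle who knows the sizes of the tied groups. Their regularized least squares estimator has polylogarithmic index, and can be computed by searching over all $n!$ rankings. Their polynomial-time estimator has index $\widetilde O(\sqrt n)$, and they proved that no polynomial-time method does substantially better if planted clique is hard.

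Planted cliques can be found in time $n^{O(\log n)}$. These results are therefore consistent with full adaptivity in quasi-polynomial time, and equally consistent with an index that stays near $\sqrt n$ far beyond that budget. This leads to our question: *how much computation does a given degree of adaptivity require?* The answer is that, in terms of exponents, index $\alpha$ costs time $\exp(n/\alpha^2)$. Our contributions are as follows.

- We introduce the Guess–Count–Least squares (GCL) estimator. It runs in time $n^{O(d)}$ and has index $O(\sqrt{n/d}\,\log n+\log^2n)$. To our knowledge, it is the first estimator to beat the index $\sqrt n$ by a power of $n$ in subexponential time, and it does so in time $\exp(n^\gamma)$ for every $\gamma>0$.
- We prove a matching conditional lower bound by reduction from sparse principal component detection. In particular, polylogarithmic adaptivity is impossible in time $\exp(n^\gamma)$ for any $\gamma<1$.
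- Under the same assumption, we determine the best risk at each $m\le\sqrt{nd}$. Up to factors $n^{o(1)}$ it is $m+m^2/d$, and GCL attains it at all these values of $m$ at once.

The closest later work on the index is that of Pananjady and Samworth [PS22], who extend it to tensors and give a polynomial-time estimator with improved adaptation. A separate line of work has lowered the polynomial-time worst-case error from $n^{3/2}$ to about $n^{7/6}$ [MPW20, LM20, PCV24]. All of these methods are subject to the $\sqrt n$ barrier for the index. Smooth trade-offs between time and accuracy are known for sparse principal component analysis [DKWB24, HSV20], where the signal has rank one. Our upper bound must handle every SST matrix.

We borrow several ideas. Enumerating the state of a small sample goes back to approximation schemes for dense problems [AKK99], and enumeration of small sets also drives the algorithms in [DKWB24, HSV20]. Ranking from statistically significant differences in counts is used in [MPW20, PS22], and with data-dependent weights in [PCV24]. The new ingredient is a family of weights that *dominate* every difference of two rows of $M^*$ and that can be described by only $O(d\log n)$ guessed bits.

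Section 2 sets up the problem and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 Background and problem setting

### 2.1 The comparison model

Consider matrices $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$, and write $M_i$ for the $i$th row. A *ranking* is a permutation $p$ of $[n]$, with larger values denoting stronger items. The matrix $M$ is *$p$-SST* if $M_i\ge M_k$ entrywise whenever $p(i)>p(k)$. The class $\mathbb C_{\rm SST}$ consists of the matrices that are $p$-SST for some $p$.

For an unknown $M^*\in\mathbb C_{\rm SST}$, we observe independent variables $Y_{ij}\sim\mathrm{Bernoulli}(M^*_{ij})$ for $i<j$. We set $Y_{ji}=1-Y_{ij}$, $Y_{ii}=1/2$ and $W=Y-M^*$.

### 2.2 Indifference sets and the adaptivity index

An *indifference set* of $M$ is a set of items with identical rows. Let $k_{\max}(M)$ be the size of the largest one, and put
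$$m(M)=n-k_{\max}(M)+1 .$$
If $M$ is $p$-SST, a largest indifference set occupies an interval of ranks.

Let $\mathbb C_{\rm SST}(s,\mathbf k)$ be the class of SST matrices whose items can be partitioned into indifference sets of sizes $\mathbf k=(k_1,\dots,k_s)$. Let $R_n(s,\mathbf k)$ be its minimax risk in squared Frobenius norm. The adaptivity index of an estimator $\widehat M$ is
$$\alpha_n(\widehat M)=\max_{s,\mathbf k:\ \|\mathbf k\|_\infty<n}\ \frac{\sup_{M^*\in\mathbb C_{\rm SST}(s,\mathbf k)}\mathbb E\|\widehat M-M^*\|_F^2}{R_n(s,\mathbf k)} .$$
Proposition 1 of [SBW19] states that, for universal constants $c_\ell,c_u>0$,
$$c_\ell\,(n-\|\mathbf k\|_\infty)\le R_n(s,\mathbf k)\le c_u\,(n-\|\mathbf k\|_\infty+1)\log^2n. \tag{1}$$

Define the *risk profile*
$$r_n(\widehat M;m)=\sup\big\{\mathbb E\|\widehat M-M^*\|_F^2:\ M^*\in\mathbb C_{\rm SST},\ m(M^*)\le m\big\}.$$
For integer $m$, this supremum is over the class with $\mathbf k=(n-m+1,1,\dots,1)$, which contains every class with $\|\mathbf k\|_\infty=n-m+1$. Hence (1) gives
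$$\max_{2\le m\le n}\frac{r_n(\widehat M;m)}{c_u\,m\log^2n}\ \le\ \alpha_n(\widehat M)\ \le\ \max_{2\le m\le n}\frac{2\,r_n(\widehat M;m)}{c_\ell\, m}. \tag{2}$$

## 3 Main results

### 3.1 Adaptivity of the GCL estimator

Fix an integer $d\in[n]$. The estimator is built from two components.

**Weighted counts.** Let $V$ be a set of items, and let $\mathcal W$ be a finite family of nonnegative vectors in $\mathbb R^n$. For $i,k\in V$, declare $i$ stronger than $k$ if
$$\langle Y_i-Y_k,w\rangle>4\sqrt{\log n}\,\|w\|_2\quad\text{for some }w\in\mathcal W .$$
The procedure $\mathrm{Count}(\mathcal W)$ uses any deterministic rule to return a total order on $V$ that agrees with these declarations. If they contain a cycle, it returns a fixed order.

**Sketches.** A *panel* is an ordered list of $N$ items, which we identify with their positions $1,\dots,N$. To a panel we attach the $d$ points of the van der Corput set [Mat99], which we call *probes*:
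$$x_t=\lfloor Nt/d\rfloor+1,\qquad y_t=\sum_{i\ge0}t_i2^{-i-1},\qquad t=0,\dots,d-1,$$
where $t=\sum_it_i2^i$ is the binary expansion of $t$. For $P\subseteq\{0,\dots,d-1\}$ and $j\in[N]$, set
$$\underline f_j(P)=\max\{y_t:t\in P,\ x_t\ge j\},\qquad \overline f_j(P)=\min\{y_t:t\notin P,\ x_t\le j\},$$
with $\max\emptyset=0$ and $\min\emptyset=1$. A *sketch* is an ordering of $\{0,\dots,d-1\}$. A panel and two sketches $\omega,\omega'$ define the family
$$\mathcal W(\text{panel};\omega,\omega')=\Big\{\big(\overline f(P)-\underline f(P')\big)_+:\ P\text{ an initial segment of }\omega,\ P'\text{ an initial segment of }\omega'\Big\}.$$
It has at most $(d+1)^2$ members, which we regard as vectors in $\mathbb R^n$ that vanish off the panel.

The estimator $\widehat M_d$ has three steps.

**Step 1 (Guess).** Enumerate all choices of a nonempty set $S$ of at most $d$ items, distinct ranks in $[n]$ for these items, and three sketches $\omega_1,\omega_2,\omega_3$. Put $V=[n]\setminus S$.

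**Step 2 (Count).** For each guess, count twice.

- List $S$ by increasing guessed rank. Let $\mathcal W_1=\mathcal W(S;\omega_1,\omega_1)$, and compute the pilot order $\sigma=\mathrm{Count}(\mathcal W_1)$ on $V$.
- List $V$ according to $\sigma$, weakest first. Let $\mathcal W_2=\mathcal W(V;\omega_2,\omega_3)$, and compute the final order $\mathrm{Count}(\mathcal W_1\cup\mathcal W_2\cup\{\mathbf 1\})$ on $V$.

Give the items of $S$ their guessed ranks, and give the remaining ranks to $V$ in the final order. This defines a ranking $p$.

**Step 3 (Least squares).** For a nonempty interval $B\subseteq[n]$, let $\mathbb C(p,B)$ be the polytope of $p$-SST matrices in which the items with ranks in $B$ have identical rows. Return a matrix that minimizes
$$\|Y-M\|_F^2+c_0\,(n-|B|+1)\log^2n$$
over all rankings $p$ from Step 2, all intervals $B$, and all $M\in\mathbb C(p,B)$. Here $c_0$ is a sufficiently large universal constant.

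There are at most $d\,n^{2d}(d!)^3$ guesses. Each requires two counts and at most $n^2$ convex quadratic programs, so the running time is $n^{5d+O(1)}$.

**Theorem 1.** *There is a universal constant $c$ such that for all $n\ge5$, $d\in[n]$ and $M^*\in\mathbb C_{\rm SST}$, with probability at least $1-n^{-3}$,*
$$\|\widehat M_d-M^*\|_F^2\le c\min_{M\in\mathbb C_{\rm SST}}\left\{\|M-M^*\|_F^2+m(M)\log n\left(\log n+\min\Big\{\frac{m(M)}d,\sqrt{\frac nd}\Big\}\right)\right\}. \tag{3}$$
*Consequently,*
$$\alpha_n(\widehat M_d)\le c\Big(\sqrt{n/d}\,\log n+\log^2n\Big). \tag{4}$$

The idea is as follows, ignoring logarithms. Suppose that $x=M_i^*-M_k^*\ge0$, and that some weight vector satisfies $w\ge x$. If the count fails to separate $i$ from $k$, then
$$\|x\|_2^2\le\langle x,w\rangle\lesssim\|w\|_2 .$$
The ordinary win count takes $w=\mathbf 1$, and this is the source of the factor $\sqrt n$. Our first count uses only $d$ opponents and leaves a squared error of up to $n/d$ per item, which is worse than $\sqrt n$ when $d<\sqrt n$. However, it is accurate enough to produce weights $w\ge x$ with $\|w-x\|_2^2$ of order $n/d$ on average. The second count then takes the square root of this quantity.

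### 3.2 A lower bound for subexponential-time estimators

A lower bound beyond quasi-polynomial time needs an assumption other than planted clique. We use sparse principal component detection. Given $Z\in\mathbb R^{N\times N}$, the task is to distinguish the following hypotheses.

- $H_0$: $Z=G$, a matrix with independent standard Gaussian entries.
- $H_1$: $Z=\lambda uv^T+G$, where $u=\theta-\rho\mathbf 1$ and $v=\theta'-\rho\mathbf 1$. The entries of $\theta$ and $\theta'$ are independent $\mathrm{Bernoulli}(\rho)$ variables, independent of $G$.

The matrix $Z$ is distributed as an off-diagonal block of a spiked Wigner matrix, so this problem is at least as hard as its symmetric version. We allow algorithms real arithmetic and Gaussian sampling.

**Sparse PCA conjecture.** *Let $\lambda=N^{-a}$ and $\rho=N^{-b}$, where $a>0$, $0<b<1$ and $a+b>1/2$. If $0<\gamma<2a$, then no algorithm with running time $\exp(O(N^\gamma))$ distinguishes $H_0$ from $H_1$ with both error probabilities tending to zero.*

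The condition $a+b>1/2$ puts the spike below the spectral threshold. In this regime, time $\exp(\widetilde O(\lambda^{-2}))$ is what the algorithms of [DKWB24, HSV20] achieve, and Ding et al. [DKWB24] give low-degree evidence that it is necessary. Their prior has random signs, while ours is a centered Bernoulli prior. We therefore check that the same evidence applies.

**Proposition 1.** *For $\lambda,\rho$ as in the conjecture and $D=o(\lambda^{-2})$, the supremum of $\mathbb E_{H_1}f(Z)/\sqrt{\mathbb E_{H_0}f(Z)^2}$ over nonzero polynomials $f$ of degree at most $D$ is $1+o(1)$.*

The conjecture is thus the prediction of the low-degree method [Hop18, KWB19] for this one Gaussian problem. That method has counterexamples in other settings [BHJK25], and we assume nothing about it in general.

**Theorem 2.** *Suppose that the sparse PCA conjecture holds. Let $\gamma\in(0,1)$, and let $\widehat M$ be a possibly randomized estimator with running time $\exp(O(n^\gamma))$. For every $\mu\in(\gamma,\frac{1+\gamma}2]$ and $\varepsilon>0$,*
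$$r_n(\widehat M;n^\mu)\ge n^{2\mu-\gamma-\varepsilon}\quad\text{for infinitely many }n. \tag{5}$$

As in [SBW19], the hard instances have one small group of items that is favored against another, with all other comparisons fair. Their argument shows that it is hard to detect the groups. At the critical size $n^{(1+\gamma)/2}$ that argument is unavailable, because the win counts reveal that the groups exist. We start instead from a centered spike, which is not monotone, and restore its missing row and column effects by guessing a few planted coordinates.

There is also direct evidence that locating such a block takes time $\exp(\lambda^{-2+o(1)})$. Sohn and Wein [SW25] prove the corresponding lower bound for polynomial estimators, and Li [Li26] derives it from a low-degree hypothesis for a different testing problem.

### 3.3 The optimal trade-off

Say that a positive sequence $z_n$ has *exponent* $\limsup_n\log z_n/\log n$.

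**Corollary 1.** *Suppose that the sparse PCA conjecture holds, and let $\gamma\in(0,1)$. Among estimators with running time $\exp(O(n^\gamma))$:*

*(a) the smallest possible exponent of $\alpha_n(\widehat M)$ is $(1-\gamma)/2$;*

*(b) for $0<\mu\le(1+\gamma)/2$, the smallest possible exponent of $r_n(\widehat M;n^\mu)$ is $\max\{\mu,\,2\mu-\gamma\}$.*

*The GCL estimator with $d=\lceil n^\gamma/\log n\rceil$ attains all of these exponents.*

The upper bounds follow from Theorem 1. The lower bound in (b) follows from (1) and (5). Taking $\mu=(1+\gamma)/2$ and applying (2) gives the lower bound in (a).

The competitors in part (b) may be tuned to $\mu$. In this range, therefore, being told how many items are tied does not improve the exponent at any subexponential budget.

## 4 Proofs

We write $L=\log n$, and use $\lesssim$ for inequality up to a universal constant. For a vector $x$ and a set $A$, the vector $x_A$ agrees with $x$ on $A$ and is zero elsewhere. Vector norms without a subscript are Euclidean, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

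### 4.1 A bracketing lemma for monotone vectors

The following lemma says that a single sketch brackets every member of a chain of monotone vectors.

**Lemma 1.** *For a nonincreasing vector $v\in[0,1]^N$, let $P(v)=\{t:y_t\le v_{x_t}\}$. Then*
$$\underline f(P(v))\le v\le\overline f(P(v)),\qquad \big\|\overline f(P(v))-\underline f(P(v))\big\|^2\lesssim\frac Nd\log(2d).$$
*If $v^1\le\dots\le v^n$ are such vectors, then all the sets $P(v^r)$ are initial segments of one sketch.*

*Proof.* The last claim holds because the sets $P(v^r)$ are nested. Write $\underline f$ and $\overline f$ for the two vectors. They enclose $v$ because $v$ is nonincreasing. By their definition, both are nonincreasing, and no probe satisfies $\underline f_{x_t}<y_t<\overline f_{x_t}$.

Let $h=2^{-\ell}$. For each integer $0\le k<1/h$, the set
$$J_k=\{j:\ \underline f_j<kh,\ \ \overline f_j\ge(k+1)h\}$$
is an interval, and $J_k\times[kh,(k+1)h)$ contains no probe. The indices $t$ with $x_t\in J_k$ are the integers in a half-open interval of length $|J_k|d/N$. Any $2^\ell$ consecutive integers exhibit every pattern of the last $\ell$ binary digits, so one of them has $y_t\in[kh,(k+1)h)$. It follows that $|J_k|<N/(dh)$.

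Every $j$ with $\overline f_j-\underline f_j>2h$ belongs to some $J_k$, so there are at most $N/(dh^2)$ such coordinates. Coordinates whose gap lies in $(2h,4h]$ therefore contribute at most $16N/d$ to the squared norm. Sum this bound over $h=1/4,1/8,\dots$, stopping once $2h\le d^{-1/2}$. The remaining coordinates contribute at most $N/d$. ∎

### 4.2 Proof of Theorem 1

We use two further lemmas. The first controls the noise uniformly over the SST class, which lets Step 3 reuse the data. Bounds of this type are derived in [SBW19] from the entropy estimates of [GW07]; we give a direct proof from Lemma 1.

**Lemma 2.** *There is a universal constant $c_1$ such that, with probability at least $1-2n^{-4}$,*
$$|\langle W,M-M^*\rangle|\le\tfrac14\|M-M^*\|_F^2+c_1\,m(M)L^2\quad\text{for all }M\in\mathbb C_{\rm SST}.$$

The second lemma is the main step.

**Lemma 3.** *Let $M^*$ and a fixed matrix $M^\circ$ both be SST with respect to the identity ranking. Put $m=m(M^\circ)$ and $E=\|M^\circ-M^*\|_F^2$. With probability at least $1-10n^{-5}$, some guess produces a ranking $p$ such that*
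$$\sum_{i=1}^n\|M^\circ_{p(i)}-M^\circ_i\|^2\lesssim E+mL\Big(1+\min\big\{m/d,\sqrt{n/d}\big\}\Big). \tag{6}$$

Our arguments hold for any deterministic rule in $\mathrm{Count}$, so we may relabel the items to make the true ranking the identity. Let $M^\circ$ attain the minimum in (3).

We may assume that $M^\circ$ is also SST for the identity. Indeed, sort its rows, and then its columns, by its own ranking. By the rearrangement inequality, neither operation decreases $\langle M^\circ,M^*\rangle$. The resulting matrix is SST for the identity and has the same Frobenius norm and the same value of $m(\cdot)$.

Work on the events of both lemmas, which hold together with probability at least $1-n^{-3}$. Let the interval $B$ be a largest indifference set of $M^\circ$. Take $p$ from Lemma 3, and define $\widetilde M_{ij}=M^\circ_{p(i)p(j)}$. Then $\widetilde M\in\mathbb C(p,B)$. Changing the row index and then the column index, and using $M^\circ_{ij}=1-M^\circ_{ji}$, we get
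$$\|\widetilde M-M^\circ\|_F^2\le4\sum_i\|M^\circ_{p(i)}-M^\circ_i\|^2. \tag{7}$$

By Lemma 2, every $M\in\mathbb C_{\rm SST}$ satisfies
$$\tfrac12\|M-M^*\|_F^2-2c_1m(M)L^2\ \le\ \|Y-M\|_F^2-\|W\|_F^2\ \le\ \tfrac32\|M-M^*\|_F^2+2c_1m(M)L^2 .$$
Every $M\in\mathbb C(p',B')$ has $m(M)\le n-|B'|+1$. Thus, if $c_0\ge2c_1$, comparing the objective values of $\widehat M_d$ and $\widetilde M$ gives
$$\tfrac12\|\widehat M_d-M^*\|_F^2\le\tfrac32\|\widetilde M-M^*\|_F^2+2c_0mL^2 .$$
Together with (6) and (7), this proves (3).

The loss is at most $n^2$, so the failure event adds at most $1/n$ to the risk. Taking $M=M^*$ in (3) and applying (2) proves (4). ∎

#### 4.2.1 Proof of Lemma 2

Let $m(M)=m$, and list the $m-1$ items outside a largest indifference set from weakest to strongest. The matrix $M$ is determined by this list, by the probabilities with which these items beat a member of the indifference set, and by the submatrix $Q$ of their comparisons with each other. The rows of $Q$ form a chain of nonincreasing vectors.

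For $\ell=0,\dots,\ell^*=\lceil\log_2m\rceil$, put $g_\ell=2^\ell m$. Form $M^{(\ell)}$ from $M$ by rounding the $m-1$ probabilities to multiples of $1/n$, and replacing each row of $Q$ by its lower bracket from Lemma 1 with $g_\ell$ probes. Then
$$\|M-M^{(\ell)}\|_F\lesssim m\sqrt{L/g_\ell}. \tag{8}$$
The brackets are specified by giving, for each probe, the first row (if any) whose set $P(\cdot)$ contains it. So $M^{(\ell)}$ takes at most $n^m(n+1)^m m^{g_\ell}\le n^{4g_\ell}$ values. With $M^{(-1)}=M^*$, the increment $\Delta_\ell=M^{(\ell)}-M^{(\ell-1)}$ takes at most $n^{8g_\ell}$ values.

For a fixed matrix $\Delta$, we have $\langle W,\Delta\rangle=\sum_{i<j}W_{ij}(\Delta_{ij}-\Delta_{ji})$. Hoeffding's inequality gives $\mathbb P(|\langle W,\Delta\rangle|>x\|\Delta\|_F)\le2e^{-x^2}$. Take a union bound over the increments and over the at most $n^2$ pairs $(m,\ell)$. With probability at least $1-2n^{-4}$, all increments satisfy
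$$|\langle W,\Delta_\ell\rangle|\le\sqrt{14g_\ell L}\,\|\Delta_\ell\|_F .$$

By (8), each term with $\ell\ge1$ is $O(mL)$, and there are $O(L)$ of them. The term $\ell=0$ is at most
$$\sqrt{14mL}\,\big(\|M-M^*\|_F+O(\sqrt{mL})\big)\le\tfrac14\|M-M^*\|_F^2+O(mL).$$
Finally, $|\langle W,M-M^{(\ell^*)}\rangle|$ is at most the entrywise $\ell_1$ norm of $M-M^{(\ell^*)}$. Rounding contributes at most $2m$ to this norm. Since $g_{\ell^*}\ge m^2$, the block $Q$ contributes $O(m\sqrt L)$, by (8) and Cauchy–Schwarz. Adding these bounds proves the lemma. ∎

#### 4.2.2 Proof of Lemma 3

Put $e_r=\|M^*_r-M^\circ_r\|$, so that $\sum_re_r^2=E$. Put also $\tau=8\sqrt L$ and $\kappa=1+m/d$.

**What a count guarantees.** Call a family $\mathcal W$ *good* if $|\langle W_i,w\rangle|\le2\sqrt L\,\|w\|$ for all $i\in V$ and $w\in\mathcal W$. For fixed $i$ and $w$, this inequality fails with probability at most $2n^{-8}$, by Hoeffding's inequality.

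If $\mathcal W$ is good and $i$ is declared stronger than $k$, then $\langle M_i^*-M_k^*,w\rangle>0$ for some $w\ge0$. This forces $i>k$, so the declarations contain no cycle.

An *inversion* is a pair $i>k$ in $V$ for which the count places $i$ below $k$. Say that $r\ge r'$ are *unresolved* if $k\le r'\le r\le i$ for some inversion $(i,k)$. In that case $i$ was not declared stronger than $k$. For a good family we therefore have
$$\langle M^*_r-M^*_{r'},w\rangle\le\langle M^*_i-M^*_k,w\rangle\le\tau\|w\|\quad\text{for all }w\in\mathcal W. \tag{9}$$
Suppose in addition that $x=(M_r^*-M_{r'}^*)_A$ for some set $A$, and that $w\in\mathcal W$ satisfies $w\ge x$. Then $\|x\|^2\le\langle x,w\rangle\le\tau\|x\|+\tau\|w-x\|$, and hence
$$\|x\|^2\le\tau^2+2\tau\|w-x\|. \tag{10}$$

**Choosing $S$.** Let the interval $B$ be a largest indifference set of $M^\circ$. Let $B_0$ be $B$ with its $m$ smallest and $m$ largest elements removed; it is empty if $|B|\le2m$. Put $T=[n]\setminus B_0$, so that $1\le|T|\le3m$.

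We claim that there is a nonempty $S\subseteq T$ with $|S|\le d$ such that
$$\|(M^*_r-M^*_{r'})_T\|^2\lesssim\kappa\big(\|(M^*_r-M^*_{r'})_S\|^2+L\big)\quad\text{for all }r,r'. \tag{11}$$
If $|T|\le d$, take $S=T$. Otherwise, draw $S$ uniformly from the $d$-subsets of $T$. Then $\|(M^*_r-M^*_{r'})_S\|^2$ is a sum of terms in $[0,1]$, with mean $\nu=(d/|T|)\|(M^*_r-M^*_{r'})_T\|^2$. Chernoff's bound holds for sampling without replacement [Hoe63]. If $\nu\ge24L$, the sum is therefore below $\nu/2$ with probability at most $e^{-\nu/8}\le n^{-3}$. A union bound over the pairs shows that some $S$ satisfies (11).

Fix such a set $S$, which does not depend on the data. We consider guesses that assign its items their true ranks. If $V$ is empty, then $p$ is the identity and we are done.

**The first count.** The restrictions $v^r$ of the rows $M_r^*$ to the panel $S$ form a chain of nonincreasing vectors. Let $\omega_1$ be the sketch given by Lemma 1. For $r\ge r'$, the vector $w=\overline f(P(v^r))-\underline f(P(v^{r'}))$ belongs to $\mathcal W_1$ and dominates $x=(M^*_r-M^*_{r'})_S$. Since $|S|\le d$, Lemma 1 gives $\|w-x\|\lesssim\sqrt L$.

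By (10) and (11), if $r\ge r'$ are unresolved by a count whose family is good and contains $\mathcal W_1$, then
$$\|(M^*_r-M^*_{r'})_S\|^2\lesssim L,\qquad\|(M^*_r-M^*_{r'})_T\|^2\lesssim\kappa L. \tag{12}$$

**Choosing the remaining sketches.** Write $\preceq$ for the pilot order $\sigma$. For $j\in V$, define
$$j^-=\min\{k\in V:k\succeq j\},\qquad j^+=\max\{k\in V:k\preceq j\},$$
where the minimum and maximum refer to the true order. Then $j^-\le j\le j^+$, and both $j^-$ and $j^+$ are nondecreasing along $\sigma$. For $r\in[n]$, define vectors on the panel $V$ by
$$\overline M_{rj}=M^*_{r,j^-},\qquad\underline M_{rj}=M^*_{r,j^+},$$
and put $\beta_r=\|\overline M_r-\underline M_r\|$.

We have $\underline M_r\le(M_r^*)_V\le\overline M_r$. Each of $(\overline M_r)_r$ and $(\underline M_r)_r$ is a chain of vectors that are nonincreasing along $\sigma$. Let $\omega_2$ and $\omega_3$ be their respective sketches from Lemma 1. For $r\ge r'$, the vector $w=\overline f(P(\overline M_r))-\underline f(P(\underline M_{r'}))$ belongs to $\mathcal W_2$, and with $x=(M^*_r-M^*_{r'})_V$ it satisfies
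$$w\ge x,\qquad\|w-x\|\lesssim\beta_r+\beta_{r'}+\sqrt{nL/d}. \tag{13}$$

This completes the choice of the guess. The family $\mathcal W_1\cup\{\mathbf 1\}$ is deterministic. The family $\mathcal W_2$ is supported on $V$ and is a function of $\sigma$, which depends only on comparisons between $V$ and $S$. It is thus independent of $(W_{ij})_{i,j\in V}$. Consequently, $\mathcal W_1\cup\mathcal W_2\cup\{\mathbf 1\}$ is good except with probability
$$2n^{-8}\cdot n\cdot\big(2(d+1)^2+1\big)\le10n^{-5}.$$
We assume from now on that it is good.

**The widths $\beta_r$ are small on average.** Since $j^+\preceq j\preceq j^-$, either $j^+=j^-$ or $(j^+,j^-)$ is an inversion of the first count. The identity $M^*_{rj}=1-M^*_{jr}$ and (12) give
$$\sum_{r\in T}\beta_r^2=\sum_{j\in V}\|(M^*_{j^+}-M^*_{j^-})_T\|^2\lesssim n\kappa L. \tag{14}$$

Now let $r\in B_0$. Let $r_1$ be one of the $m$ smallest elements of $B$, and $r_2$ one of the $m$ largest. Then $0\le\overline M_r-\underline M_r\le\overline M_{r_2}-\underline M_{r_1}$. Also $\|M^*_{r_2}-M^*_{r_1}\|\le e_{r_1}+e_{r_2}$, because $M^\circ_{r_1}=M^\circ_{r_2}$. It follows that
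$$\beta_r\le\beta_{r_1}+\beta_{r_2}+e_{r_1}+e_{r_2}.$$
Averaging over $r_1$ and $r_2$ gives $\beta_r\le m^{-1}\sum_{t\in T}(\beta_t+e_t)$. By (14) and Cauchy–Schwarz, every set $I$ of at most $2m$ items therefore satisfies
$$\sum_{r\in I}\beta_r\le3\sum_{t\in T}(\beta_t+e_t)\lesssim\sqrt{mn\kappa L}+\sqrt{mE}. \tag{15}$$

**The final ranking.** The ranking $p$ fixes $S$ pointwise and permutes $V$. We claim that if $p(i)\ne i$, then $i$ and $p(i)$ are unresolved by the final count.

Suppose that $p(i)<i$, and that $p(i)$ is the $t$th smallest element of $V$. Exactly $t-1$ items of $V$ are placed below $i$. Hence one of the $t$ items $k\in V$ with $k\le p(i)$ is placed above $i$, and $(i,k)$ is the required inversion. The case $p(i)>i$ is symmetric.

Put $D_i=\|M^*_{p(i)}-M^*_i\|^2$ and $J=\{i:i\notin B\text{ or }p(i)\notin B\}$. Then $|J|\le2m$, and $M^\circ_{p(i)}=M^\circ_i$ for $i\notin J$. Thus
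$$\sum_i\|M^\circ_{p(i)}-M^\circ_i\|^2\le3\sum_{i\in J}D_i+6E. \tag{16}$$
We bound the sum over $J$ in two ways.

*First bound.* By (12), the coordinates in $T$ contribute $O(\kappa L)$ to each $D_i$. If $T\ne[n]$, then $|B|\ge n/2$, and it remains to bound $z=(M^*_{p(i)}-M^*_i)_B$. By (9) with $w=\mathbf 1$, the projection of $z$ onto $\mathbf 1_B$ has squared norm at most $\tau^2n/|B|\le2\tau^2$. Each row of $M^\circ$ is constant on $B$, so $z$ is within distance $e_i+e_{p(i)}$ of a multiple of $\mathbf 1_B$. Hence $\|z\|^2\le2\tau^2+(e_i+e_{p(i)})^2$. In either case,
$$\sum_{i\in J}D_i\lesssim m\kappa L+E. \tag{17}$$

*Second bound.* Suppose that $m\ge d$, so that $\kappa\le2m/d$. Apply (12) on $S$, and apply (10) and (13) on $V$. This gives
$$D_i\lesssim L\sqrt{n/d}+\sqrt L\,(\beta_i+\beta_{p(i)}).$$
Summing over $J$ and using (15) for the sets $J$ and $p(J)$, we obtain
$$\sum_{i\in J}D_i\lesssim mL\sqrt{n/d}+\sqrt{mLE}\lesssim mL\sqrt{n/d}+E. \tag{18}$$

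If $m<d$, then (16) and (17) prove (6). If $m\ge d$, use the smaller of (17) and (18). ∎

### 4.3 Proof of Proposition 1

Consider testing a random signal $X$ plus standard Gaussian noise against pure noise. The square of the supremum in question equals $\sum_{t=0}^D\mathbb E\langle X,X'\rangle^t/t!$, where $X'$ is an independent copy of $X$ [KWB19]. For $X=\lambda uv^T$, this is
$$\sum_{t=0}^D\frac{\lambda^{2t}}{t!}\big(\mathbb E\langle u,u'\rangle^t\big)^2 .$$
The variables $u_iu_i'$ are independent, centered and bounded by one, with variance at most $\rho^2$. The moment form of Bernstein's inequality gives $(\mathbb E|\langle u,u'\rangle|^t)^{1/t}\lesssim\sqrt{tN\rho^2}+t$. Since $t!\ge(t/e)^t$, the $t$th term is at most $\big(c\lambda^2(N\rho^2+D)\big)^t$ for a universal constant $c$. The quantity in parentheses tends to zero, so the sum is $1+o(1)$. ∎

### 4.4 Proof of Theorem 2

Suppose that $r_n(\widehat M;n^\mu)\le n^{2\mu-\gamma-\varepsilon}$ for all large $n$. We may decrease $\varepsilon$ so that $\varepsilon<\min\{1-\gamma,\,2\mu-\gamma\}$. Take $n=2N$, and set
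$$\eta=\varepsilon/4,\qquad\lambda^2=N^{-\gamma-\eta},\qquad\rho=N^{\mu-1-\eta},\qquad q=\lceil4\rho^2N\rceil,\qquad\Lambda=\lambda\rho N.$$
Since $2\mu\le1+\gamma$, we have $\lambda^2\rho^2N\le N^{-3\eta}$. The conjecture therefore applies, with $2a=\gamma+\eta$. For large $N$,
$$q\le\min\{N^\gamma,\rho N/2\},\qquad q\log N=o(\Lambda^2),\qquad r_n(\widehat M;n^\mu)=o(\Lambda^2). \tag{19}$$
The second relation holds because $\Lambda^2=N^{2\mu-\gamma-3\eta}$ and $\Lambda^2/(\rho^2N)=N^{1-\gamma-\eta}$ are both positive powers of $N$.

We now construct a test that contradicts the conjecture. It uses Gaussian cloning as in [BBH18], and validation on held-out data as in [DHSS25, Li26].

**Cloning.** Take a $4\times4$ orthogonal matrix whose first column is $(\frac12,\frac12,\frac12,\frac12)^T$, and apply it entrywise to $Z$ and three fresh standard Gaussian matrices. Conditionally on the spike, this gives independent matrices $Z^{(1)},\dots,Z^{(4)}$ with standard Gaussian noise. Their common mean is $\frac\lambda2uv^T$ under $H_1$ and zero under $H_0$.

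**Restoring row and column effects.** Put $\xi=\rho\sqrt N/((1-\rho)\sqrt q)$, which is at most one for large $N$. For each pair $(I,J)$ of $q$-subsets of $[N]$, form
$$h=\frac{\xi}{\sqrt q}\,Z^{(2)}\mathbf 1_J+\sqrt{1-\xi^2}\,g,\qquad A=\frac{h\mathbf 1^T}{\sqrt N}+G'\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T}N\Big),$$
where $g$ and $G'$ are a fresh standard Gaussian vector and matrix. Form $A'$ in the same way from $(Z^{(3)})^T$ and $I$, and put
$$X=Z^{(1)}+A+(A')^T+\tfrac\lambda2\rho^2\,\mathbf 1\mathbf 1^T .$$

**The test.** Build a tournament on $2N$ items in which item $i\le N$ beats item $N+j$ exactly when $X_{ij}>0$. Decide comparisons within each half by fair coins. Run $\widehat M$ on this tournament, and let $\Delta_{I,J}$ be the upper right $N\times N$ block of $\widehat M-\frac12\mathbf 1\mathbf 1^T$. Reject $H_0$ if
$$\frac{\langle Z^{(4)},\Delta_{I,J}\rangle}{\|\Delta_{I,J}\|_F}>\frac\Lambda4\quad\text{for some }(I,J)\text{ with }\Delta_{I,J}\ne0. \tag{20}$$
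There are at most $N^{2q}$ pairs. By (19), the test runs in time $\exp(O(N^\gamma\log N))$, which is at most $\exp(N^{\gamma+\eta/2})$ for large $N$.

**Null case.** The matrix $Z^{(4)}$ is independent of all the matrices $\Delta_{I,J}$. Conditionally on them, each statistic in (20) is standard Gaussian. The test thus rejects with probability at most $N^{2q}e^{-\Lambda^2/32}$, which tends to zero by (19).

**Spiked case.** With probability tending to one, the supports of $\theta$ and $\theta'$ both have size $(1+o(1))\rho N$. Condition on such a pair. By (19), we can fix $q$-subsets $I\subseteq\operatorname{supp}\theta$ and $J\subseteq\operatorname{supp}\theta'$.

For this choice, $v_j=1-\rho$ on $J$, so $h$ is Gaussian with mean $\frac\lambda2\rho\sqrt N\,u$ and identity covariance. The entries of $A$ are therefore independent, with $A_{ij}\sim\mathcal N(\frac\lambda2\rho u_i,1)$. Similarly, the entries of $A'$ are independent, with $A'_{ji}\sim\mathcal N(\frac\lambda2\rho v_j,1)$. Hence $X$ has independent Gaussian entries with variance $3$ and means
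$$\tfrac\lambda2\big(u_iv_j+\rho u_i+\rho v_j+\rho^2\big)=\tfrac\lambda2\,\theta_i\theta'_j .$$

The tournament thus follows the comparison model exactly, with
$$M^*_{i,N+j}=\tfrac12+\delta\,\theta_i\theta_j',\qquad\delta=\Phi\big(\lambda/\sqrt{12}\big)-\tfrac12\asymp\lambda,$$
and with all entries within each half equal to $1/2$. Here $\Phi$ is the standard Gaussian distribution function. This matrix is SST: the items in $\operatorname{supp}\theta$ are strongest, those in $N+\operatorname{supp}\theta'$ are weakest, and all others are tied. For large $N$, we have $m(M^*)\le3\rho N\le n^\mu$.

Now $\|\delta\theta\theta'^T\|_F\asymp\Lambda$. By (19) and Markov's inequality, $\|\Delta_{I,J}-\delta\theta\theta'^T\|_F=o_P(\Lambda)$. Moreover, $\|u-\theta\|=\rho\sqrt N=o(\|\theta\|)$, and the same holds for $v$ and $\theta'$. It follows that
$$\frac{\langle\frac\lambda2uv^T,\Delta_{I,J}\rangle}{\|\Delta_{I,J}\|_F}=(1+o_P(1))\,\frac\Lambda2 .$$
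The statistic in (20) is this quantity plus a standard Gaussian variable. Since $\Lambda\to\infty$, the test rejects with probability tending to one.

Both error probabilities vanish, and $\gamma+\eta/2<2a$. This contradicts the conjecture. ∎

## 5 Conclusions

The two known regimes for the adaptivity index are the endpoints of one curve. In time $n^{O(d)}$, the index can be brought down to about $\sqrt{n/d}$. Under the sparse PCA conjecture this exponent is optimal, and the bottleneck is already present in matrices with three indifference sets, two of which have size about $\sqrt{nd}$.

The upper bound is unconditional. The lower bound is conditional and matches it at the level of exponents. The bounds proved here also do not match for the risk profile at $m\gg\sqrt{nd}$, although that range does not affect the exponent of the index. It would be interesting to find the corresponding curve for the multiway comparisons of [PS22].

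## References

[AKK99] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.*, 1999.

[BBH18] M. Brennan, G. Bresler and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[BHJK25] R.-D. Buhai, J.-T. Hsieh, A. Jain and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. 2025.

[Cha15] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[DHSS25] J. Ding, Y. Hua, L. Slot and D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. 2025.

[DKWB24] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira. Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, 2024. arXiv:1907.11635.

[GW07] F. Gao and J. A. Wellner. Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.*, 2007.

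[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[Hop18] S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

[HSV20] G. Holtzman, A. Soffer and D. Vilenchik. A greedy anytime algorithm for sparse PCA. *COLT*, 2020.

[KWB19] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[Li26] Z. Li. Algorithmic contiguity from low-degree heuristic II: Predicting detection-recovery gaps. arXiv:2604.17410, 2026.

[LM20] A. Liu and A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[Mat99] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[MPW20] C. Mao, A. Pananjady and M. J. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020. arXiv:1806.09544.

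[PCV24] E. Pilliat, A. Carpentier and N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*, 2024. arXiv:2310.01133.

[PS22] A. Pananjady and R. J. Samworth. Isotonic regression with unknown permutations: Statistics, computation, and adaptation. *Ann. Statist.*, 2022. arXiv:2009.02609.

[SBGW17] N. B. Shah, S. Balakrishnan, A. Guntuboyina and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. *IEEE Trans. Inform. Theory*, 2017. arXiv:1510.05610.

[SBW19] N. B. Shah, S. Balakrishnan and M. J. Wainwright. Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inform. Theory*, 2019. arXiv:1603.06881.

[SW25] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.
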